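# Linear Attention under Bounded Key–Query Similarity: Feature Complexity and a Separation from Token Eviction

Claude

*Autonomous unpublished manuscript*

## Abstract

Token eviction and linear attention are two ways of limiting the memory used in autoregressive generation. Chen et al. recently showed that if all key/query cosine similarities lie in an interval of small width $w$ around zero, then about $e^{wR^2}$ uniformly sampled tokens suffice to approximate attention, where $R^2$ is the logit scale. Their matching lower bound covers only eviction, so a low-rank summary might do as well or better. We show that linear attention cannot come within any fixed power of their bound. For narrow intervals in high dimension, we determine the exact exponent of the optimal number of features. It is an explicit expression in complete elliptic integrals, and equals $w(\log(4e/w)+o(1))$ as $w\to0$. The lower bound allows arbitrary signed features tailored to the attention head, while the upper bound uses a single map built from Laguerre polynomials. For random features, at error inverse polynomial in $R$ and on long contexts, the leading term $w\log(1/w)$ remains necessary.

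## 1 Introduction

A transformer head caches keys $K=(k_1,\dots,k_n)$ and values $V=(v_1,\dots,v_n)$ in $\mathbb R^d$. It answers a query $q$ with

$$
\operatorname{Attn}(K,V,q)=\frac{\sum_i e^{\langle k_i,q\rangle/\sqrt d}\,v_i}{\sum_i e^{\langle k_i,q\rangle/\sqrt d}}.
$$

Assume $\|k_i\|\le r_k$, $\|q\|\le r_q$ and $\|v_i\|\le1$, and put $R^2=r_kr_q/\sqrt d$.

Chen et al. (2026a) observed that keys and queries in trained models are far from aligned, apart from the attention sink. They studied compression under the following assumption:

> **(★)** All key/query cosine similarities belong to $[a,b]$.

They proved that $O(e^{\kappa R^2}/\varepsilon^2)$ reweighted tokens give error $\varepsilon$ with probability $2/3$ for each query, where

$$\kappa=\min\{b-a,\ (1+b)/2\}.$$

They also proved that $\kappa$ is the optimal exponent for token eviction, and noted that this lower bound does not cover low-rank encodings.

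We study the standard low-rank alternative. *Linear attention with $m$ features* uses maps $\phi,\psi$ into $\mathbb R^m$. It stores only $\sum_i\phi(k_i)v_i^\top$ and $\sum_i\phi(k_i)$, and returns

$$
\operatorname{Lin}(K,V,q)=\frac{\sum_i\langle\phi(k_i),\psi(q)\rangle\,v_i}{\sum_i\langle\phi(k_i),\psi(q)\rangle}.
$$

The requirement is

$$
\|\operatorname{Lin}(K,V,q)-\operatorname{Attn}(K,V,q)\|\le\varepsilon, \tag{1}
$$

where a zero denominator counts as failure. There are two reasons to expect linear attention to be competitive under (★):

1. Without (★), it is within a fixed power of eviction. Random Fourier features (Rahimi and Recht, 2007) achieve (1) with $m=d\,e^{(4+o(1))R^2}$.
2. Assumption (★) confines the logits to a short interval, which favors polynomial expansions of the exponential.

We show that (★) in fact helps eviction far more than it helps linear attention.

### 1.1 Our results

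A *head* is a pair $(\mathcal K,\mathcal Q)$ of sets of nonzero keys and queries that obey the norm bounds, such that **every** pair in $\mathcal K\times\mathcal Q$ satisfies (★). A *cache* consists of $n$ keys from $\mathcal K$, with repetitions allowed, and arbitrary values of norm at most one. The feature maps may depend arbitrarily on the head, as learned features do, but not on the cache.

Let $\mathbf{OPT}_{\mathsf{Lin}}$ be the least $m$ such that every head has maps satisfying (1) for all of its caches and queries. Define $\mathbf{OPT}_{\mathsf{RF}}$ in the same way for random maps, which must satisfy (1) with probability at least $2/3$ for each fixed cache and query. Logarithms are natural. Unless stated otherwise, $a,b$ are fixed and $R\to\infty$.

**Definition 1 (Feature exponent).** For $0<\beta<1$, put $\mu=4\beta/(1+\beta)^2$. Let $\mathsf K,\mathsf E$ be the complete elliptic integrals with parameter (squared modulus) $\mu$, and let $\mathsf K',\mathsf E'$ be those with parameter $1-\mu$. Set

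$$
W(\beta)=\frac4{\pi\mu}\Big[\mathsf K'\big(\mathsf E-(1-\mu)\mathsf K\big)-(\mathsf K'-\mathsf E')(\mathsf K-\mathsf E)\Big]-1,
$$

and $W(1)=1$. For $-1\le a<b\le1$, define

$$
c=\max\Big\{a,\frac{b-1}2\Big\}=b-\kappa,\qquad \beta=\frac{\kappa}{1-|c|}\in(0,1],\qquad \lambda=2(1-|c|)\,W(\beta).
$$

The function $W$ is continuous and nondecreasing. It satisfies $\beta<W(\beta)\le1$ for $\beta<1$, and

$$
W(\beta)=\frac\beta2\log\frac{4e}\beta+O\Big(\beta^2\log\frac1\beta\Big)\qquad(\beta\to0). \tag{2}
$$

These facts are proved in Appendices A.2 and C.

**Theorem 1.** *Fix $-1\le a<b\le1$ and $\varepsilon\in(0,1/2]$.*

1. *If $d=\omega(R^2)$ and $n\ge2e^{\kappa R^2}$, then*
$$\mathbf{OPT}_{\mathsf{Lin}}\ge e^{(\lambda-o(1))R^2}.$$
2. *If $a<0<b$ and $\beta\le1/4$, then*
$$\mathbf{OPT}_{\mathsf{Lin}}\le d\,e^{(\lambda+o(1))R^2}.$$
*If $a<0<b$ and $\beta<1$, the same holds with $3\lambda/2$ in place of $\lambda$. In both cases one pair of maps works for all heads.*

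For an interval of small width $w=b-a$ around zero, we have

$$\kappa=w,\qquad \lambda=w\big(\log(4e/w)+o(1)\big)\qquad(w\to0).$$

So the number of features is the number of sampled tokens raised to a power of about $\log(4e/w)$. Randomness does not remove this gap.

**Theorem 2.** *Fix $-1\le a<b\le1$. Suppose $d=\omega(R^2)$, $\log n=\omega(R^2)$ and $\varepsilon\le R^{-7}$. Then $\mathbf{OPT}_{\mathsf{RF}}\ge e^{(\lambda/2-o(1))R^2}$. If also $a<0<b$ and $w=b-a$ is below an absolute constant, then for large $R$,*

$$
\mathbf{OPT}_{\mathsf{RF}}\ge\exp\Big(w\Big(\log\frac1w-\log\log\frac1w\Big)R^2\Big).
$$

At $\varepsilon=R^{-7}$, uniform sampling meets the same probabilistic guarantee with $e^{(w+o(1))R^2}$ tokens.

**Table 1.** Coefficient of $R^2$ in the exponent, rounded.

| Interval $[a,b]$ | Tokens (Chen et al., 2026a) | Features (Theorem 1) |
|---|---|---|
| $[-0.01,\,0.01]$ | $0.02$ | $0.126$ |
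| $[-0.1,\,0.1]$ | $0.2$ | $0.77$ |
| $[-0.35,\,0.25]$ | $0.6$ | at least $1.28$ |

The last row has the eviction exponent that Chen et al. report for trained models. It lies outside the range in which our bounds match.

Both sides of Theorem 1 come from one question: how small can the coefficients of a polynomial be if it approximates $e^{Sy}$ on $[0,\beta]$ in *relative* error? The optimal coefficient sum is $e^{(W(\beta)+o(1))S}$. The number of features is its square, with $S=(1-|c|)R^2$.

### 1.2 Related work

**Related work on the space complexity of attention.** Liberty et al. (2026) and Chen et al. (2026b) give nearly tight coreset and streaming bounds without (★). The assumption, the norm padding, and the opposite shifts of keys and queries in our hard instance are taken from Chen et al. (2026a).

**Related work on linear attention.** The model is due to Katharopoulos et al. (2020). Choromanski et al. (2021) estimate the softmax kernel from a Gaussian projection of $k+q$, an idea that we also use. Truncating the Taylor series and sketching it, as in Ahle et al. (2020), gives exponent $O(w\log(1/w))$ under (★). Our upper bound supplies the optimal constant. Aggarwal and Alman (2022) determine the optimal *degree* for *additive* approximation of exponentials, which is a different extremal problem.

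**Related work on rank lower bounds.** Alon's (2009) bound for perturbed identity matrices, applied to the instance of Chen et al. (2026a), already gives exponent $2\kappa$. This is the strongest earlier bound we know under (★). Our exponent $\lambda$ equals it when $\beta=1$, is strictly larger when $\beta<1$, and exceeds it by an unbounded factor as $\beta\to0$. Opazo (2026) obtains exponential lower bounds for nonnegative kernels from comparisons between two candidate tokens. Sui et al. (2026) bound the row-$\ell_1$ approximation rank of attention, with a sharp exponent in fixed dimension.

**Techniques.** Passing from low-rank matrices to univariate polynomials through the trace norm follows Razborov (2003), and the use of a dual witness follows Sherstov (2011). Our analysis of $W$ uses weighted potential theory (Saff and Totik, 1997). The sampling lemma in Appendix C is in the spirit of Rudelson and Vershynin (2007).

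## 2 Fixed feature maps

From now on, write $T=R^2$.

### 2.1 Upper Bound

We first need a polynomial with small coefficients.

**Lemma 1 (Relative approximation).** *Fix $0<\beta<1$ and $A>W(\beta)$. For large $S$ there is a real polynomial $f(y)=\sum_jf_jy^j$ of degree $O(S)$ with*

$$
\sum_j|f_j|\le e^{AS},\qquad \max_{0\le y\le\beta}|f(y)e^{-Sy}-1|\le e^{-\Omega(S)}.
$$

Suppose $a<0<b$ and $\beta<1$, so that $c=a$. Put $\alpha=1+a$ and $S=\alpha T$. Consider unit vectors $k,q$ with $\langle k,q\rangle=a+\alpha y$, where $y\in[0,\beta]$. Their attention weight is $e^{Sy}$, up to the common factor $e^{aT}$.

Let $G$ be a matrix with two rows and independent $N(0,1/(4\alpha))$ entries. Since $\|k+q\|^2=2\alpha(1+y)$, the variable $Y=\|Gk+Gq\|^2$ is exponential with mean $1+y$. The Laguerre polynomials $L_j(Y)=\sum_i\binom ji(-Y)^i/i!$ therefore satisfy $\mathbb E L_j(Y)=(-y)^j$. Hence

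$$
F(Y)=\sum_j(-1)^jf_jL_j(Y)\quad\text{has mean }f(y). \tag{3}
$$

This estimator has low rank, because it depends on $k$ through a polynomial in just two variables. A cutoff makes it bounded while keeping the rank small.

**Lemma 2 (Laguerre features).** *Fix $A>W(\beta)$ and*

$$\theta>\max_{0\le y\le\beta}\frac{(A-y)(1+y)}{1-y}.$$

*In every dimension there is a random kernel $X$ on the unit sphere, always of rank $T^{O(1)}$, with the following property. Whenever $\langle k,q\rangle=a+\alpha y$ with $y\in[0,\beta]$, the variable $Z=e^{-Sy}X(k,q)$ satisfies*

$$
|\mathbb EZ-1|\le e^{-\Omega(T)},\qquad |Z|\le U,\qquad \mathbb EZ^2\le U,
$$

*where $U=e^{(A+\theta)S+o(T)}$.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 1, Item 2.* Pad $k/r_k$ and $q/r_q$ to unit vectors in $\mathbb R^{d+2}$, using a different new coordinate for each. Their inner product lies in $[a,b]$, because $0\in[a,b]$.

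Round both vectors to a net of the sphere with mesh $\varepsilon/(100T)$ and size $(O(T/\varepsilon))^{d+2}$. Each logit changes by at most $\varepsilon/50$. Apply Lemma 2 to an arbitrarily small fixed enlargement of $[a,b]$, and average $O(U\varepsilon^{-2}d\log(T/\varepsilon))$ independent copies of $X$. By Bernstein's inequality and a union bound, some realization has relative error at most $\varepsilon/10$ on all net pairs with inner product in the enlarged interval.

Up to a common factor, every attention weight now has relative error at most $\varepsilon/5$. The output error is at most $2(\varepsilon/5)/(1-\varepsilon/5)\le\varepsilon$.

Let the enlargement and the slack in $A$ and $\theta$ tend to zero. By continuity, $d\,e^{(\alpha(W+\theta_*)+o(1))T}$ features suffice, where

$$
W=W(\beta),\qquad \theta_*=\max_{0\le y\le\beta}\frac{(W-y)(1+y)}{1-y}.
$$

Since $W\le1$, we always have $\theta_*\le2W$, which gives exponent $3\lambda/2$. If $W\le1/2$, then $(W-y)(1+y)\le W(1-y)$, so $\theta_*=W$ and the exponent is $\lambda$. This covers $\beta\le1/4$, since $W(1/4)<0.47$. ∎

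### 2.2 Lower Bound

The lower bound starts from the dual of Lemma 1. Write $|\nu|$ for the total variation of a signed measure $\nu$.

**Lemma 3 (Dual measure).** *Fix $0<\beta<1$ and $A<W(\beta)$. There are $y_0\in(0,\beta)$ and $\gamma>0$ such that, for every $S>0$, some signed measure $\nu$ on $[0,y_0]$ satisfies $|\nu|\le e^{-\gamma S}$ and*

$$
\Big|y_0^je^{-Sy_0}-\int y^je^{-Sy}\,d\nu(y)\Big|\le e^{-AS}\qquad\text{for all integers }j\ge0.
$$

#### 2.2.1 Lower bound construction

**Goal.** In the instance of Chen et al. (2026a), a query sees essentially two similarity values. We need it to see all intermediate values as well, arranged so that averages of a low-rank matrix behave like a polynomial with small coefficients. Words over a finite alphabet have this structure, but some pairs of words violate (★). We therefore take a random sample of words, sparse enough to avoid those pairs and dense enough to keep the structure.

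**Construction.** Fix $c_0\in(-1,1)$ and $0<\xi<\tau_0<\tau<1$. Put $\alpha=1-|c_0|$ and $S=\alpha T$. Fix an alphabet size $J$, which is either $2$ or sufficiently large in terms of $\tau_0$. Choose a word length $D=\omega(T)$ with $JD\le d$. Call a quantity *negligible* if it is $e^{-\Omega(D)}$. Multiplication by $e^{O(T)}$ preserves negligibility.

Let $s_1,\dots,s_J\in\mathbb R^{J-1}$ be unit vectors with pairwise inner products $-1/(J-1)$. For $u\in[J]^D$, let $x(u)=D^{-1/2}(s_{u_1},\dots,s_{u_D})$. With a further orthogonal unit vector $e_0$, define

$$
k(u)=r_k\big(\sqrt\alpha\,x(u)+\sqrt{|c_0|}\,e_0\big),\qquad
q(u)=r_q\big(\sqrt\alpha\,x(u)+\operatorname{sgn}(c_0)\sqrt{|c_0|}\,e_0\big).
$$

**Verifying the inner products.** Call $t=\langle x(u),x(u')\rangle$ the *level* of the pair $(u,u')$. There are $D+1$ levels, all in $[-1/(J-1),1]$. The cosine similarity of $k(u)$ and $q(u')$ is $c_0+\alpha t$, so their attention weight is proportional to $e^{St}$. Let $\pi_t$ be the probability of level $t$ for two independent uniform words.

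**Witnesses.** Norms of functions on finite sets are taken under the uniform probability measure. For $y\in[-1/(J-1),1]$, let

$$
P_y(u,u')=\prod_{l=1}^D\big(1-y+yJ\,\mathbf 1[u_l=u'_l]\big).
$$

This is the density of a coupling of two uniform words whose expected level is $y$. As operators, the $P_y$ are the usual noise operators. They share an orthonormal eigenbasis, with eigenvalues $y^j$ for $0\le j\le D$.

Fix $p\in(1,2]$. A *$(\delta,p)$-witness* is a signed measure $\vartheta$ such that:

- it is supported on $[-1/(J-1),1]\cap[-\tau_0+\xi,\tau_0-\xi]$;
- it is a unit point mass minus a signed measure $\nu$ with $|\nu|=o(e^{-2\xi S})$;
- the operator $\int e^{-Sy}P_y\,d\vartheta(y)$ has $L^p\to L^2$ norm at most $\delta$.

**Lemma 4 (Hard head).** *Given a $(\delta,p)$-witness, there are $N=e^{O(D)}$ and words $u^{(i)},u'^{(j)}$, for $i,j\in[N]$, whose levels $t_{ij}$ have the following properties.*

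*(a) All but $o(N)$ columns $j$ are* valid*, meaning that $|t_{ij}|\le\tau$ for all $i$.*

*(b) Each level $t$ with $|t|\le\tau_0$ occurs $(1\pm e^{-\Omega(D)})N\pi_t$ times in every row and every column. Every column of $(e^{St_{ij}})$ has $L^2$ norm at most $2e^{\xi S}$.*

*(c) Let $M$ be an $N\times N$ matrix with columns $M_j$, rank at most $m=e^{O(T)}$, and entries of magnitude $e^{O(T)}$. Suppose that, for every level with $|t|\le\tau_0$, the average of $Me^{-St}$ over that level lies between two fixed positive constants. Then*

$$
\sqrt m\,\delta\,\max_j\|M_j\|_p=\Omega(e^{-\xi S}).
$$

The hard head consists of all keys $k(u^{(i)})$ and the queries $q(u'^{(j)})$ with $j$ valid. Lemmas 3 and 4 are proved in Appendix C.

*Proof of Theorem 1, Item 1.* Take $c_0$ slightly above $c$. Take $\tau<1$ close to $\beta$ with $c_0+\alpha\tau\le b$, and take $A$ slightly below $W(\tau)$. Then $2\alpha A$ is as close to $\lambda$ as we wish.

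Apply Lemma 3 with $\tau$ in place of $\beta$. Choose a small $\xi<\gamma/2$ with $\tau_0:=y_0+\xi<\tau$. Since the $P_y$ have eigenvalues $y^j$, the lemma gives an $(e^{-AS},2)$-witness. Finally, take $J$ so large that $c_0-\alpha/(J-1)\ge c$. All cosines in the hard head then lie in $[c,b]\subseteq[a,b]$.

Suppose $m$ features satisfy (1). We may assume $m\le e^{2T}$, since $\lambda\le2$. For valid $j$, set

$$
M_{ij}=\langle\phi(k(u^{(i)})),\psi(q(u'^{(j)}))\rangle,\qquad \rho_{ij}=M_{ij}e^{-St_{ij}}. \tag{4}
$$

Consider a cache with $\ell$ copies of key $i$ and $n-\ell$ copies of key $i'$, carrying opposite unit values. The two logits differ by at most $\kappa T\le\log(n-1)$. Consecutive values of $\ell/(n-\ell)$ differ by a factor of at most $4$. So some $\ell$ gives the copies of key $i$ a true attention mass in $[1/3,2/3]$.

By (1), their mass under linear attention lies in $[1/12,11/12]$. Comparing odds gives $\rho_{ij}/\rho_{i'j}\in[1/22,22]$.

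Rescale each valid column so that $\rho_{1j}=1$, and set the other columns to zero. The resulting matrix has rank at most $m$. By Lemma 4(b), it meets the hypotheses of Lemma 4(c), and $\|M_j\|_2\le44e^{\xi S}$. Hence

$$m=\Omega\big(e^{(2A-4\xi)\alpha T}\big).$$

Since $\xi$ is arbitrarily small, the claim follows. ∎

## 3 Random feature maps

### 3.1 Upper Bound

The proof in Section 2.1 works for every $\varepsilon\ge e^{-o(T)}$, and fixed maps are a special case of random ones. Thus, for $\varepsilon=R^{-7}$ and $d=e^{o(T)}$, the second bound of Theorem 2 has the correct leading term as $w\to0$.

### 3.2 Lower Bound

A random map may be badly wrong on a few pairs, so we no longer control every entry of $M$. We use a random cache that tests all levels and all sizes of error at once. This gives control in $L^1$, from which Appendix D derives the next lemma.

**Lemma 5 (Rank bound for random features).** *Suppose $D=o(\log n)$ and $\varepsilon D^3=o(1)$. If random maps with $m\le e^{2T}$ features succeed on the hard head of a $(\delta,p)$-witness, then*

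$$m^{3/2-1/p}=\Omega(\delta^{-1}e^{-2\xi S}).$$

Taking $p=2$ loses a factor of two in the exponent. For narrow intervals, hypercontractivity lets us take $p$ close to $1$ and recover it.

*Proof of Theorem 2.* Choose $D=\omega(T)$ with $D=o(\min\{d,\log n,T^{7/6}\})$. Then Lemma 5 applies, and we may again assume $m\le e^{2T}$. The witness from Section 2.2 has $p=2$ and gives $m=\Omega(e^{(A-2\xi)S})$. This proves the first claim.

For the second claim, take

$$
J=2,\qquad c_0=\frac{a+b}2,\qquad \tau=\frac w{2\alpha},\qquad \sigma=\Big(\log\frac1w\Big)^{-1/2}.
$$

Levels in $[-\tau,\tau]$ correspond to cosines in $[a,b]$. Choose $\tau_1$ slightly below $\tau$ and put $r=\sigma-\tau_1$. For small $w$ we have $2\tau_1<r$.

Apply Lemma 3 with interval length $2\tau_1/r$, with any $A<W(2\tau_1/r)$, and with $rS$ in place of $S$. Push its point mass minus $\nu$ forward under $z\mapsto-\tau_1+rz$. This gives a signed measure $\vartheta$ on $[-\tau_1,\tau_1]$. Expanding $(-\tau_1+rz)^j$ shows that

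$$
\Big|\int y^je^{-Sy}\,d\vartheta(y)\Big|\le\delta\sigma^j,\qquad \delta=e^{-(rA-\tau_1)S}.
$$

The operator $\int e^{-Sy}P_y\,d\vartheta$ therefore sends any $g$ to a function of $L^2$ norm at most $\delta\|P_\sigma g\|_2$. By hypercontractivity, this is at most $\delta\|g\|_{1+\sigma^2}$. So $\vartheta$ is a $(\delta,1+\sigma^2)$-witness for any $\xi<\gamma r/2$ with $\tau_0:=\tau_1+\xi<\tau$.

Apply Lemma 5, using $3/2-1/(1+\sigma^2)\le1/2+\sigma^2$, and let all slack tend to zero. By (2),

$$
\begin{aligned}
\liminf\frac{\log m}T
&\ge\frac{2\alpha}{1+2\sigma^2}\Big[(\sigma-\tau)\,W\Big(\frac{2\tau}{\sigma-\tau}\Big)-\tau\Big]\\
&=\frac{w\,(\log(\sigma/w)+O(1))}{1+2\sigma^2}
=w\Big(\log\frac1w-\frac12\log\log\frac1w+O(1)\Big).
\end{aligned}
$$

For small $w$, this exceeds the stated exponent. ∎

## 4 Open Problems

- What is the exact exponent for wide intervals? For $a<0<b$ and $1/4<\beta<1$, Theorem 1 leaves a gap of at most a factor $3/2$. When $\beta=1$ or $0\notin(a,b)$, it gives only a lower bound.
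- Does Theorem 2 hold for constant $\varepsilon$? Our proof needs inverse polynomial error in order to test all scales with one cache.

## A Preliminaries

### A.1 Standard Inequalities and Identities

Besides the Chernoff, Hoeffding and Bernstein inequalities, we use the following facts.

- **Laguerre bound** (Szegő, 1975). For $Y\ge0$, we have $|L_j(Y)|\le e^{Y/2}$.
- **Bonami's hypercontractive inequality** (see O'Donnell, 2014). For $J=2$ and $0\le\sigma\le1$, we have $\|P_\sigma g\|_2\le\|g\|_{1+\sigma^2}$.
- **Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors in which each coefficient of any vector $g$ has magnitude at most $\|g\|$.
- **Symmetrization and contraction** (Ledoux and Talagrand, 1991). Let $h$ range over a class of functions into $[-1,1]$, and let $\Phi$ be $s$-Lipschitz there. For i.i.d. points $x_j$ and independent uniform signs $\epsilon_j$,

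$$
\mathbb E\sup_h\Big(\frac1N\sum_{j=1}^N\Phi(h(x_j))-\mathbb E\,\Phi(h)\Big)\le2s\,\mathbb E\sup_h\frac1N\sum_{j=1}^N\epsilon_jh(x_j).
$$

### A.2 The function $W$

Fix $0<\beta<1$. For real $A$, let $h_A$ be the continuous function on the closed unit disk that vanishes on the slit $[0,\beta]$, equals $A-\operatorname{Re}z$ on the unit circle, and is harmonic elsewhere.

**Lemma 6 (Sign near the slit).** *If $A>W(\beta)$, then $h_A>0$ at all points off the slit in some neighborhood of it. If $A<W(\beta)$, then $h_A(y)<0$ for all real $y>\beta$ close enough to $\beta$.*

*Proof.* We use Jacobi's elliptic functions with parameter $\mu$. The relation

$$(1+z)^2/(4z)=\operatorname{sn}^2t$$

maps the lower half-disk conformally onto the rectangle $0<\operatorname{Re}t<\mathsf K$, $0<\operatorname{Im}t<\mathsf K'$. The semicircle goes to the bottom side, where $\operatorname{Re}z=2\operatorname{sn}^2t-1$. The slit goes to the top side, $(\beta,1)$ to the right side, and $(-1,0)$ to the left side.

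Since $h_A(\bar z)=h_A(z)$, even reflection in the vertical sides gives a bounded harmonic function $\tilde h$ on the strip $0<\operatorname{Im}t<\mathsf K'$. It vanishes on the top and equals $A+1-2\operatorname{sn}^2t$ on the bottom. The Poisson kernel for the bottom is

$$\frac{\sin(\pi v/\mathsf K')}{2\mathsf K'\,\big(\cosh(\pi x/\mathsf K')-\cos(\pi v/\mathsf K')\big)}.$$

Consequently, uniformly in $x$,

$$
\lim_{v\uparrow\mathsf K'}\frac{\mathsf K'\,\tilde h(x+iv)}{\mathsf K'-v}=A-\Phi(x),\qquad
\Phi(x)=\int_{\mathbb R}\big(2\operatorname{sn}^2(x+t)-1\big)\chi(t)\,dt,
$$

where $\chi(t)=\frac\pi{4\mathsf K'}\operatorname{sech}^2\frac{\pi t}{2\mathsf K'}$ is a probability density. It suffices to show that $\max\Phi=\Phi(\mathsf K)=W(\beta)$.

The periodization of $\chi$ is

$$
\sum_{l\in\mathbb Z}\chi(t+2l\mathsf K)=\frac1\pi\big(\mathsf K'\operatorname{dn}^2t-\mathsf K'+\mathsf E'\big). \tag{5}
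$$

Indeed, both sides are elliptic with periods $2\mathsf K$ and $2i\mathsf K'$. Each has a single pole per period cell, with principal part $-(\mathsf K'/\pi)(t-i\mathsf K')^{-2}$. Each integrates to $1$ over $[-\mathsf K,\mathsf K]$, the right side by Legendre's relation $\mathsf E\mathsf K'+\mathsf E'\mathsf K-\mathsf K\mathsf K'=\pi/2$.

Both (5) and $\operatorname{sn}^2(\mathsf K+t)=\operatorname{cn}^2t/\operatorname{dn}^2t$ are even and decreasing on $[0,\mathsf K]$. By the rearrangement inequality, $\Phi$ is largest at $x=\mathsf K$. There,

$$
\Phi(\mathsf K)+1=\frac4\pi\Big[\mathsf K'\int_0^{\mathsf K}\operatorname{cn}^2t\,dt-(\mathsf K'-\mathsf E')\int_0^{\mathsf K}\operatorname{sn}^2t\,dt\Big].
$$

The two integrals equal $(\mathsf E-(1-\mu)\mathsf K)/\mu$ and $(\mathsf K-\mathsf E)/\mu$, so $\Phi(\mathsf K)=W(\beta)$. ∎

The formula $W=\Phi(\mathsf K)$ gives $W\le1$. For $A>W(\beta)$, the function $h_A$ is subharmonic, because it vanishes on the slit and is nonnegative nearby. Taking a uniform limit, this also holds for $A=W(\beta)$. The strong maximum principle, applied to $h_A+\operatorname{Re}z$ at $z=\beta$, gives $\beta<W(\beta)$. In particular, $W$ is continuous at $1$ as well as on $(0,1)$.

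As $\mu\to0$, put $\Lambda=\log(4/\sqrt\mu)$. The standard expansions are

$$
\mathsf E-(1-\mu)\mathsf K=\tfrac{\pi\mu}4\big(1+\tfrac\mu8+O(\mu^2)\big),\qquad
\mathsf K-\mathsf E=\tfrac{\pi\mu}4\big(1+\tfrac{3\mu}8+O(\mu^2)\big),
$$

$$
\mathsf K'=\Lambda+O(\mu\Lambda),\qquad \mathsf E'=1+\tfrac\mu2\big(\Lambda-\tfrac12\big)+O(\mu^2\Lambda).
$$

They give $W=\mu(\Lambda/4+1/8)+O(\mu^2\Lambda)$, which is (2).

At $\beta=1/4$ we have $\mu=0.64$ and $(\mathsf K,\mathsf E,\mathsf K',\mathsf E')\approx(1.9953,\,1.2763,\,1.7508,\,1.4181)$. Hence $W(1/4)\approx0.468$.

## B Proofs from Section 2.1

*Proof of Lemma 1.* The function $u=h_A+\operatorname{Re}z$ is continuous and subharmonic. It is harmonic off the slit and equals $A$ on the circle. By the Riesz decomposition, there is a finite positive measure $\rho$ on $[0,\beta]$ with

$$
u(z)=A+\int\log\Big|\frac{z-t}{1-tz}\Big|\,d\rho(t).
$$

Choose points $t_i\in[0,\beta]$ whose counting measure, divided by $S$, converges weakly to $\rho$ as $S\to\infty$. Set

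$$B(z)=e^{AS}\prod_i\frac{z-t_i}{1-t_iz}.$$

Then $|B|=e^{AS}$ on the circle, and $S^{-1}\log|B|\to u$ uniformly on compact subsets of the slit disk.

On the slit, $|B(y)|\le e^{Sy+o(S)}$ uniformly. To see this, take any convergent sequence $y_S\to y$ and truncate the logarithmic kernel from below, which makes it continuous. Pass to the limit and then remove the truncation. This gives $\limsup S^{-1}\log|B(y_S)|\le u(y)=y$.

By Lemma 6, some contour $\Gamma$ surrounds the slit and has $h_A\ge3\eta>0$ on it. Thus $|e^{S\zeta}/B(\zeta)|\le e^{-3\eta S+o(S)}$ on $\Gamma$. Define

$$
g(z)=\frac1{2\pi i}\oint_\Gamma\frac{e^{S\zeta}}{B(\zeta)}\,\frac{B(\zeta)-B(z)}{\zeta-z}\,d\zeta,\qquad
C(z)=\frac1{2\pi i}\oint_\Gamma\frac{e^{S\zeta}\,d\zeta}{B(\zeta)(\zeta-z)}.
$$

The function $g$ is analytic for $|z|<1/\beta$. It equals $e^{Sz}-B(z)C(z)$ inside $\Gamma$ and $-B(z)C(z)$ outside. For large $S$, therefore,

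$$
|g(y)-e^{Sy}|\le e^{Sy-2\eta S}\ \text{ on }[0,\beta],\qquad |g(z)|\le e^{(A-2\eta)S}\ \text{ for }|z|=1.
$$

Every Taylor coefficient of $g$ has magnitude at most $e^{(A-2\eta)S}$. Truncating at degree $\lceil AS/\log(1/\beta)\rceil$ changes $g$ on $[0,\beta]$ by at most $e^{-2\eta S}/(1-\beta)$. Taking real parts of the remaining coefficients gives $f$. ∎

*Proof of Lemma 2.* Take $f$ from Lemma 1 and $F$ from (3). The Laguerre bound gives $|F(Y)|\le e^{AS+Y/2}$. Write $g=Gk$ and $g'=Gq$, and let $[g]$ be a nearest point of $\mathbb Z^2$. Define

$$
X(k,q)=F(\|g+g'\|^2)\cdot\mathbf 1\big[\|[g]\|\le T\big]\cdot\mathbf 1\big[\|[g]+g'\|\le\sqrt{2\theta S}+1\big].
$$

*Rank.* For fixed $q$, this is a linear combination of functions of the form $\mathbf 1[[g]=z]\,g_1^ig_2^j$. Here $z$ is one of $O(T^2)$ lattice points and $i+j=O(T)$. So the rank is $O(T^4)$.

*Magnitude.* If $X\ne0$, then $Y\le2\theta S+O(\sqrt T)$. Hence $|Z|\le|X|\le e^{(A+\theta)S+o(T)}$.

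*Bias.* If $X\ne F(Y)$, then either $Y>2\theta S$, or $Y\le2\theta S$ and $\|g\|>T-1$. The second event contributes at most $e^{O(T)-\Omega(T^2)}$ to $\mathbb E|X-F(Y)|$. The first contributes at most

$$
e^{AS}\int_{2\theta S}^\infty e^{Y/2-Y/(1+y)}\,dY=O\Big(e^{S\left(A-\theta\frac{1-y}{1+y}\right)}\Big)\le e^{Sy-\Omega(T)},
$$

by the choice of $\theta$. Together with (3) and Lemma 1, this bounds $|\mathbb EZ-1|$.

*Second moment.* We have

$$
\mathbb EZ^2\le e^{2(A-y)S}\int_0^{2\theta S+O(\sqrt T)}e^{Yy/(1+y)}\,dY\le\exp\Big(S\Big(2A-2y+\frac{2\theta y}{1+y}\Big)+o(T)\Big).
$$

The coefficient of $S$ equals $A+\theta+\big(A-2y-\theta\frac{1-y}{1+y}\big)$, which is at most $A+\theta$. ∎

## C Proofs from Section 2.2

*Proof of Lemma 3.* Choose $\beta'<\beta$ with $A<W(\beta')$, and let $h_A$ refer to the slit $[0,\beta']$. By Lemma 6, some $y_0\in(\beta',\beta)$ has $\gamma:=-h_A(y_0)>0$.

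Suppose a real polynomial $f$ satisfies $|f(y)|e^{-Sy}\le1$ on $[0,\beta']$ and $e^{-AS}\sum_j|f_j|\le1$. The subharmonic function $\log|f(z)|-S\operatorname{Re}z$ is then at most $Sh_A$ on the slit and on the circle. The maximum principle gives $|f(y_0)|e^{-Sy_0}\le e^{-\gamma S}$.

Embed the polynomials in $C[0,\beta']\oplus\ell_1$, with the maximum of the two norms, by $f\mapsto(fe^{-Sy},(e^{-AS}f_j)_j)$. By Hahn–Banach, there are a signed measure $\nu$ and numbers $z_j$ with $|\nu|+\sup_j|z_j|\le e^{-\gamma S}$ such that

$$
f(y_0)e^{-Sy_0}=\int f(y)e^{-Sy}\,d\nu(y)+e^{-AS}\sum_jf_jz_j
$$

for all $f$. Now take $f=y^j$. ∎

This also shows that $W$ is nondecreasing. Otherwise there would be $\beta_1<\beta_2$ with $W(\beta_2)<A_2<A_1<W(\beta_1)$. Testing the polynomial of Lemma 1 for $(\beta_2,A_2)$ against the measure of Lemma 3 for $(\beta_1,A_1)$ would give $1-o(1)\le e^{(A_2-A_1)S}$, a contradiction.

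For Lemma 4, we need operator bounds to survive sampling. Fix $p_1,p_2\in(1,2]$. Call a kernel $\Psi$ on a finite product $\mathcal X\times\mathcal X'$ *$(\delta,\eta)$-small* if

$$
\big|\mathbb E_{x,x'}\Psi(x,x')g(x)g'(x')\big|\le\delta\|g\|_{p_1}\|g'\|_{p_2}+\eta
$$

for all $g,g'$ with values in $[-1,1]$. Write $(\Psi g)(x')=\mathbb E_x\Psi(x,x')g(x)$, and let $s$ be the exponent conjugate to $p_2$.

**Lemma 7 (Sampling).** *Suppose $\Psi$ is $(\delta,\eta)$-small, $|\Psi|\le H$, and $\mathbb E_x|\Psi(x,x')|\le1$ for every $x'$.*

*(i) If $|g|\le1$, then $\|\Psi g\|_s\le\delta\|g\|_{p_1}+\eta^{1/s}$.*

*(ii) Replace $\mathcal X'$ by a list of $N$ independent uniform samples. With probability at least $0.9$, the resulting kernel is $(\delta,\eta')$-small, where $\eta'=\eta^{1/s}+(20s\sqrt{H/N})^{1/s}$.*

*Proof.* Put $h=\Psi g$, so that $|h|\le1$. Testing with $g'=\operatorname{sgn}(h)|h|^{s-1}$ gives

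$$\big(\|h\|_s-\delta\|g\|_{p_1}\big)\,\|h\|_s^{s-1}\le\eta,$$

which implies (i).

For (ii), apply symmetrization and contraction with $\Phi=|\cdot|^s$:

$$
\begin{aligned}
\mathbb E\sup_{|g|\le1}\Big(\frac1N\sum_j|\Psi g(x'_j)|^s-\|\Psi g\|_s^s\Big)
&\le2s\,\mathbb E\,\mathbb E_x\Big|\frac1N\sum_j\epsilon_j\Psi(x,x'_j)\Big|\\
&\le2s\sqrt{\mathbb E\Psi^2/N}\le2s\sqrt{H/N}.
\end{aligned}
$$

The supremum is nonnegative, so by Markov's inequality it is at most $20s\sqrt{H/N}$ with probability at least $0.9$. On this event, (i) bounds the empirical $L^s$ norm of $\Psi g$ by $\delta\|g\|_{p_1}+\eta'$. Hölder's inequality finishes the proof. ∎

*Proof of Lemma 4.* Let $I(t)$ be the relative entropy of $\mathrm{Bernoulli}\big(\frac{1+(J-1)t}J\big)$ with respect to $\mathrm{Bernoulli}(1/J)$. Then $\pi_t=e^{-DI(t)+O(\log D)}$, and $I$ is strictly convex with minimum at $0$. For all levels,

$$
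I(t)\le I(\tau_0)\ \text{ if }|t|\le\tau_0,\qquad I(t)\ge I(\tau)\ \text{ if }|t|>\tau.
$$

For $J=2$ this holds because $I$ is even. For large $J$ it holds because $1/(J-1)\le\tau_0$ and $I(-\frac1{J-1})=\log\frac J{J-1}\le I(\tau_0)$.

Draw all $2N$ words independently and uniformly, with

$$N=\big\lceil e^{D(I(\tau_0)+I(\tau))/2}\big\rceil.$$

Put $H=\max_{|t|\le\tau_0}1/\pi_t$. Both $H/N$ and $N\sum_{|t|>\tau}\pi_t$ are negligible.

*Parts (a) and (b).* Markov's inequality gives (a) with probability $1-o(1)$. Chernoff's inequality and a union bound give the counts in (b) with probability $1-o(1)$. In fact, they give these counts between *every* word of $[J]^D$ and either list of samples.

By Hoeffding's inequality, the levels with $|t|\le\xi$ carry all but a negligible part of $\pi$. They therefore fill all but a negligible fraction of each column. This gives the norm bound in (b).

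*The test kernel.* Define

$$
\Psi(u,u')=\frac1{4e^S}\int e^{-Sy}P_y(u,u')\,\mathbf 1[|t-y|\le\xi]\,d\vartheta(y),
$$

where $t$ is the level of $(u,u')$. This kernel vanishes unless $|t|\le\tau_0$.

The density $P_y$ depends only on $t$, and $\sum_t\pi_tP_y(t)=1$. Since $|\vartheta|\le2$, we get $|\Psi|\le H$. Also, the average of $|\Psi|$ over either argument is at most $1/2$. By the counts above, its average over either list of samples is at most $1$.

Under $P_y$, the level is an average of $D$ independent bounded variables with mean $y$. So the indicator removes only negligible mass. Hence $\Psi$ is $(\delta',\eta)$-small with exponents $(p,2)$, where $\delta'=\delta/(4e^S)$ and $\eta$ is negligible.

Apply Lemma 7(ii) to sample the second argument. Then apply it to the transpose to sample the first. With probability at least $0.8-o(1)$, both applications succeed and (a) and (b) hold. Fix such words. Lemma 7(i), applied to the sampled kernel, gives

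$$
\|\Psi g\|_2\le\delta'\|g\|_p+e^{-\Omega(D)}\|g\|_\infty\qquad\text{for all }g\in\mathbb R^N. \tag{6}
$$

*Part (c).* Fix $y$ in the support of $\vartheta$. By (b) and the hypothesis on $M$, the quantity

$$e^{-Sy}\,\mathbb E_{i,j}\big[P_y(t_{ij})\,\mathbf 1[|t_{ij}-y|\le\xi]\,M_{ij}\big]$$

lies between $\Omega(e^{-\xi S})$ and $O(e^{\xi S})$. Integrating against $\vartheta$ gives

$$
4e^S\,\mathbb E_{i,j}\Psi_{ij}M_{ij}\ge\Omega(e^{-\xi S})-O(e^{\xi S})|\nu|=\Omega(e^{-\xi S}).
$$

On the other hand, let $\Xi$ be the matrix with columns $\Psi M_j$. It has rank at most $m$, so

$$
\mathbb E_{i,j}\Psi_{ij}M_{ij}=\frac{\operatorname{tr}\Xi}N\le\frac{\sqrt m\,\|\Xi\|_F}N\le\sqrt m\,\max_j\|\Psi M_j\|_2.
$$

Now apply (6). Its error term stays negligible, because $m$ and the entries of $M$ are $e^{O(T)}$. Comparing the two bounds proves (c). ∎

## D Proofs from Section 3.2

*Proof of Lemma 5.* Define the random quantities $M_{ij}$ and $\rho_{ij}$ by (4).

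**The test cache.** Fix a valid column $j$, and put $\ell_*=\lceil\log_2N\rceil+2$. For each level present in the column and each $\ell=0,\dots,\ell_*$, form a group of $2^\ell$ independent uniform draws from the rows at that level. Add one more group consisting of row $1$ alone. The number of groups is $\Gamma=O(D^2)$.

Repeat the drawn keys so that the cache has $n$ tokens and each draw in a group of size $2^\ell$ has true attention mass at least $2^{-\ell}/(2\Gamma)$. This is possible because the ideal shares of the cache, proportional to $2^{-\ell}e^{-St}$, are all at least $e^{-O(D)}$, while $n=e^{\omega(D)}$. Give all copies of a draw the value $\pm e_0$, with an independent uniform sign for each draw.

If linear attention misestimates the mass of some draw by more than $\varepsilon$, then (1) fails for at least one choice of that draw's sign. So with probability at least $1/3$ over the features and draws, the denominator is nonzero and all masses are within $\varepsilon$.

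The ratio of estimated to true mass of a draw $i$ is proportional to $\rho_{ij}$. On the above event, this ratio is within $2^\ell\zeta$ of $1$, where $\zeta=2\varepsilon\Gamma=o(1)$. Comparing with row $1$ gives

$$
|\rho_{ij}/\rho_{1j}-1|\le4\zeta2^\ell\quad\text{for every draw }i\text{ in a group of size }2^\ell. \tag{7}
$$

**Control in $L^1$.** By averaging, we can fix the features so that, for at least one fifth of the valid columns, (7) holds with probability at least $1/6$ over the draws. Rescale these columns so that $\rho_{1j}=1$, and set all other columns to zero.

Fix a retained column and a level. Let $x_\ell$ be the fraction of its rows with $|\rho_{ij}-1|>4\zeta2^\ell$. Then $(1-x_\ell)^{2^\ell}\ge1/6$, so $x_\ell\le2^{1-\ell}$. In particular $x_{\ell_*}<1/N$, so $x_{\ell_*}=0$. The average of $|\rho_{ij}-1|$ over the level is therefore at most

$$
4\zeta+\sum_{\ell<\ell_*}4\zeta2^{\ell+1}x_\ell=O(\varepsilon D^3)=o(1). \tag{8}
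$$

With Lemma 4(b), this gives $\|M_j\|_1\le3e^{\xi S}$ for every column.

**Removing large rows.** Take an Auerbach basis $g_1,g_2,\dots$ of the column space of $M$ in $L^1$. It has at most $m$ elements, and

$$|M_{ij}|\le3e^{\xi S}\sum_l|g_l(i)|.$$

Set to zero all rows with $\sum_l|g_l(i)|>100m$. By Markov's inequality, these are at most $1/100$ of the rows. The rank is still at most $m$, and all entries now have magnitude at most $300me^{\xi S}$. Consequently,

$$
\|M_j\|_p\le\|M_j\|_1^{1/p}\,\|M_j\|_\infty^{1-1/p}=O\big(m^{1-1/p}e^{\xi S}\big).
$$

By (8) and the row and column counts of Lemma 4(b), the average of $Me^{-St}$ over each level with $|t|\le\tau_0$ lies between $1/5-1/100-o(1)$ and $1+o(1)$. Lemma 4(c) now gives $m^{3/2-1/p}=\Omega(\delta^{-1}e^{-2\xi S})$. ∎
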